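# Is All Learning Gradient Descent, Up to a Small Change of Coordinates?

Claude

*Autonomous unpublished manuscript*

## Abstract

An effective learning rule can be written as natural gradient descent for some metric. That metric is usually curved, so no change of coordinates makes it Euclidean. We prove that curvature is nevertheless unnecessary. Any smooth learning flow whose loss falls faster than its squared speed becomes *exactly* Euclidean gradient flow after arbitrarily small uniform changes of the coordinates and of the loss. No parameters are added and time is not rescaled. The threshold is sharp, the critical set of the loss is arbitrary, and the Euclidean metric may be replaced by any prescribed metric.

The change of coordinates is smooth away from equilibria, and also at equilibria with real, distinct, nonzero eigenvalues. For generic equilibria and coercive losses, natural gradient flows and ordinary gradient flows are therefore the same dynamical systems up to diffeomorphism. We also construct a single reparameterization that makes gradient descent approximate a given natural gradient method on all losses at once.

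## 1 Introduction

Shoji, Suzuki and Kozachkov [1] asked whether all learning is (natural) gradient descent. They showed that an update which lowers a loss is the negative gradient of that loss in some metric, and they described all such metrics. This paper asks whether the word "natural" can be dropped.

The question matters because ordinary gradient descent depends on a choice of coordinates, and a biological system does not come with one [2]. A rule that is not gradient descent in the variables we measure might be gradient descent in other variables. This happens precisely when its metric can be taken to be a pullback of the Euclidean metric. Unlike the pointwise problem solved in [1], this is a nonlinear system of partial differential equations, and it must be solved globally, across all basins and saddles. We show that it can be solved if the loss is allowed to move by an arbitrarily small amount.

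**Formal Setting.** Let $\Theta\subseteq\mathbb R^D$ be open. A learning rule is a flow
$$\dot\theta=g(\theta),\tag{1}$$
where $g$ is smooth, meaning $C^\infty$. Its set of equilibria is $E=\{g=0\}$, and $U=\Theta\setminus E$. For a smooth loss $\mathcal L$ we write $y=-\nabla\mathcal L$, so that the loss falls at the rate $y^\top g$. The rule is *effective* if $y^\top g>0$ on $U$. Rules that improve only over a fixed time window reduce to this case by averaging the loss over the window [1].

**Gradient Descent in Other Coordinates.** A *metric* is a smooth field $G$ of symmetric positive definite matrices. We write $\|v\|_G^2=v^\top Gv$. The $G$-gradient flow of a loss $\ell$ is
$$\dot w=-G(w)^{-1}\nabla\ell(w).\tag{2}$$
Ordinary gradient descent is the case $G=I$. A *conjugacy* from (1) to (2) is a homeomorphism $\Phi$ of $\Theta$ such that $\theta(t)$ solves (1) if and only if $\Phi(\theta(t))$ solves (2). Where $\Phi$ is a diffeomorphism, this means
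$$(\Phi^*G)\,g=-\nabla(\ell\circ\Phi),\qquad \Phi^*G:=D\Phi^\top(G\circ\Phi)\,D\Phi .\tag{3}$$

## 2 Main Results

### 2.1 Exact Equivalence

Call an equilibrium $p$ *regular* if the eigenvalues of $Dg(p)$ are real, distinct and nonzero.

**Theorem 1.** *Let $G$ be any metric on $\Theta$. Suppose that*
$$y=0\ \text{ on }E,\qquad g^\top Gg<y^\top g\ \text{ on }U.\tag{4}$$
*For every continuous $\varepsilon:\Theta\to(0,\infty)$ there are a $C^1$ loss $\ell$ and a conjugacy $\Phi$ from (1) to (2) such that:*

*(a) $\|\Phi(\theta)-\theta\|<\varepsilon(\theta)$ and $|\ell(\theta)-\mathcal L(\theta)|<\varepsilon(\theta)$ for all $\theta$;*

*(b) $\Phi$ fixes every equilibrium and is a smooth diffeomorphism of $U$, and $\ell$ is smooth on $U$.*

*If $S$ is a set of regular equilibria that is closed in $\Theta$, then $U$ can be replaced by $U\cup S$ in (b). When $G=I$, the set $S$ may also contain any isolated equilibrium near which $g$ is smoothly conjugate to a Euclidean gradient flow.*

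Take $G=I$, and let $\psi$ be the angle between $g$ and $y$. The inequality in (4) reads $\|y\|\cos\psi/\|g\|>1$. The left side is the supremum of $\lambda_{\min}(M)$ over all metrics with $Mg=y$ [1, Proposition 2]. In particular, (4) holds for natural gradient descent with any metric $M\succ I$ on any smooth loss. Any bound $y^\top g\ge c\|g\|^2$ with $c>0$ gives the inequality after the loss is multiplied by a constant.

By (3), the rule is natural gradient descent on $\ell\circ\Phi$ for the metric $D\Phi^\top D\Phi$ on $U$. This metric has zero curvature.

**Outline of the Proof.** The failure of $g$ to be the negative $G$-gradient of $\mathcal L$ is the defect $y-Gg$. Condition (4) lets us split the defect into terms $b^2\nabla\varphi$ with $g^\top\nabla\varphi>0$. Rapidly stretching and compressing space across the level sets of $\varphi$ absorbs one such term, at the price of a small ripple in the loss (Appendix A). This yields a gradient field that is $C^\infty$-close to $g$.

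Closeness does not imply conjugacy, since a small perturbation can break a saddle connection. We therefore prepare, in advance, thin regions in which every small perturbation of the flow can be realized exactly. The remaining error is carried along trajectories into these regions and removed there (Appendices B–D).

**Smooth Classification.** For generic equilibria, Theorem 1 gives a complete answer. A loss is *coercive* if it tends to $+\infty$ at infinity.

**Theorem 2.** *Let $g$ be a smooth rule on $\mathbb R^D$ such that, at each equilibrium, the eigenvalues of $Dg$ are distinct and have nonzero real part. The following are equivalent.*

1. *$g=-M^{-1}\nabla\mathcal L$ on $\mathbb R^D$ for some metric $M$ and smooth coercive loss $\mathcal L$.*
2. *$g$ is effective for some smooth coercive loss, and the eigenvalues at all equilibria are real.*
3. *For every metric $G$, a smooth diffeomorphism of $\mathbb R^D$ conjugates $g$ to the $G$-gradient flow of a smooth coercive loss.*
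4. *Statement 3 holds for $G=I$.*

*Proof.* Clearly 3 implies 4, and 4 implies 1 by equation (3). Under 1, the matrix $Dg(p)=-M(p)^{-1}\nabla^2\mathcal L(p)$ is similar to a symmetric matrix, which gives 2.

Assume 2. The set $E$ is closed and discrete. At $p\in E$ the function $y^\top g$ has a minimum, so $Dg(p)^\top y(p)=0$ and hence $y(p)=0$.

Diagonalizing $Dg(p)$ gives a quadratic form $Q_p$ centered at $p$ with $g^\top\nabla Q_p\le-\|\theta-p\|^2$ near $p$. Add to $\mathcal L$ a small positive multiple of a cutoff of each $Q_p$, using disjoint, locally finite supports. This preserves effectiveness and coercivity, and makes $g^\top Gg/y^\top g$ bounded on bounded subsets of $U$.

Choose a smooth function $\sigma$ with $\sigma'\ge1$ such that $\sigma'(c)$ exceeds this ratio on $U\cap\{\mathcal L\le c\}$. Then $\sigma\circ\mathcal L$ satisfies (4). Theorem 1 with $S=E$ and $\varepsilon=1$ gives 3. ∎

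### 2.2 Sharpness

Smoothness cannot hold at every equilibrium. A smooth conjugacy preserves eigenvalues, so it cannot turn a spiral into a gradient flow. The threshold in (4) and the change of loss are also necessary.

**Proposition 1.** *Suppose $\Phi_k$ conjugates (1) to the $G$-gradient flow of a $C^1$ loss $\ell_k$, with $\Phi_k\to\mathrm{id}$ and $\ell_k\to\mathcal L$ locally uniformly. Then $g^\top Gg\le y^\top g$.*

*Proof.* Let $w_k(t)=\Phi_k(\theta(t))$, and let $d_G$ be the Riemannian distance. By Cauchy–Schwarz,
$$\ell_k(w_k(0))-\ell_k(w_k(t))=\int_0^t\|\dot w_k\|_G^2\ \ge\ \frac{d_G(w_k(0),w_k(t))^2}{t}.$$
Let $k\to\infty$, divide by $t$, and let $t\to0$. ∎

**Proposition 2.** *There is a rule on a ball in $\mathbb R^3$, satisfying (4) with $G=I$ and having a single, regular equilibrium, for which $D\Phi^\top D\Phi\,g=y$ has no smooth solution near the equilibrium. Thus one cannot require $\ell\circ\Phi=\mathcal L$ in the smooth part of Theorem 1, even if $\Phi$ may be far from the identity.*

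*Proof.* Let $\Lambda=\operatorname{diag}(3,12,-2)$ and $\mathcal T\xi=(D\xi+D\xi^\top)\Lambda\theta$. Direct calculation gives
$$\mathcal T\big(8\theta_1\theta_2\theta_3,\ -5\theta_1^2\theta_3,\ 2\theta_1^2\theta_2\big)=0 .$$
So $\mathcal T$ is not surjective on homogeneous cubic vector fields. Choose such a field $V$ outside its range. Put $\mathcal L=-\frac12\theta^\top\Lambda\theta$ and $g=\frac12(\Lambda\theta+V)$. Then (4) holds near $0$.

Suppose a solution exists. After rescaling it, $D\Phi^\top D\Phi\,(\Lambda\theta+V)=\Lambda\theta$. The linear terms show that $D\Phi(0)$ is orthogonal. After a rigid motion, $\Phi=\theta+\xi_2+\xi_3+\cdots$, with $\xi_k$ homogeneous of degree $k$.

The quadratic terms give $\mathcal T\xi_2=0$. Let $H=D\xi_2+D\xi_2^\top$. The trilinear form $a^\top H(\Lambda^{-1}c)\,b$ is symmetric in $(a,b)$ and antisymmetric in $(b,c)$, so it vanishes. Thus $H=0$, which forces the quadratic field $\xi_2$ to vanish. The cubic terms now give $\mathcal T\xi_3=-V$, a contradiction. ∎

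### 2.3 One Parameterization for All Losses

In Theorem 1 the coordinates depend on the rule, and hence on the task. If one diffeomorphism turned $M$-gradient descent into Euclidean gradient descent for every loss, then $M$ would be flat. This obstruction disappears once any error is allowed.

**Theorem 3.** *Let $M\succ G$ be metrics on $\Theta$, and let $\varepsilon>0$ be continuous. There are smooth diffeomorphisms $\Phi,\Psi$ of $\Theta$, both within $\varepsilon$ of the identity, and a matrix field $H$ with $\|H\|<\varepsilon$, with the following property. Put $R=\Psi\circ\Phi^{-1}$. For every loss $\mathcal L_t$, possibly time-dependent, $w(t)$ follows the $G$-gradient flow of $\mathcal L_t\circ R$ if and only if $\theta=\Phi^{-1}(w)$ solves*
$$\dot\theta=-\big(M(\theta)^{-1}+H(\theta)\big)\,\nabla\mathcal L_t(\Psi(\theta)).$$

The proof is in Appendix E. By Grönwall's inequality, the model parameters $R(w(t))$ track natural gradient descent over any finite horizon as $\varepsilon\to0$. For trajectories in a compact set, the convergence is uniform over losses with a common $C^2$ bound near that set.

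## 3 Applications

**Misaligned Updates.** Let $\mathcal L$ be any smooth loss, with arbitrary saddles and degenerate minima. Let $g=-\eta(I+J(\theta))\nabla\mathcal L$, where $J$ is smooth and antisymmetric. Then $y^\top g=\eta\|y\|^2$ and $\|g\|^2\le\eta^2(1+\|J\|^2)\|y\|^2$. Theorem 1 applies with $G=I$ whenever $\eta(1+\|J\|^2)<1$. The angle between the update and the negative gradient may be arbitrarily close to $90^\circ$.

**Momentum.** Consider $\dot\theta=v$, $\dot v=-\alpha v-\nabla\mathcal L$, with $\alpha>0$ and $\|\nabla^2\mathcal L\|\le K$. The standard modified energy [3], $\mathcal H=\mathcal L+\frac12\|v\|^2+\delta\,v^\top\nabla\mathcal L$, satisfies
$$\dot{\mathcal H}\le-\big(\alpha-\delta K-\tfrac12\delta\alpha^2\big)\|v\|^2-\tfrac12\delta\|\nabla\mathcal L\|^2 .$$
For small $\delta>0$, a large multiple of $\mathcal H$ satisfies (4) with $G=I$. The heavy-ball flow is therefore conjugate to an ordinary gradient flow on its own state space $\mathbb R^{2D}$, by a map arbitrarily close to the identity.

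**Inferring the Geometry of Plasticity.** It has been proposed that data could reveal the metric used by synapses [2, 4]. Suppose the observed flow satisfies (4) for two metrics. By Theorem 1, either metric reproduces every trajectory for all time, if the true variables may differ from the measured ones by an arbitrarily small amount. Such an inference therefore needs a further assumption, such as a bound on the derivatives of the loss and the parameterization.

## 4 Discussion

**Contributions and Related Work.** The existence of *some* metric goes back to Smale [5] for Morse–Smale flows, and to [6, 7] away from equilibria. Brooks and Maas [8] characterize when it extends across nondegenerate equilibria. Shoji et al. [1] give its canonical form and optimal spectra. These results do not control the geometry of the metric. Theorem 1 prescribes it up to isometry.

Amid and Warmuth [9] rewrite particular mirror flows as gradient flows. Li, Wang, Lee and Arora [10] do so for every mirror flow by using Nash's embedding theorem, which adds parameters. Theorems 1–3 add none and are not restricted to Hessian metrics.

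The closest results in the same dimension are those of Grüne, Sontag and Wirth [11] and Kvalheim and Sontag [12]. They conjugate the basin of one stable equilibrium to $\dot w=-w$. Theorem 1 treats the whole phase portrait, with arbitrary equilibria and connections, and stays close to the given coordinates and loss.

The proofs draw on several existing ideas.

- Splitting a defect into simple terms and absorbing them by oscillation is Nash's method [13].
- That ripples in an energy change its effective gradient flow is known from the theory of wiggly energies [14, 15].
- Inverting an underdetermined linearization by a differential operator follows Gromov [16, §2.3].
- Lemma 4 uses Moser's path method [17].

A related infinitesimal fact is that gradient fields generate the Lie algebra of vector fields [18].

**Limitations & Future Work.** The exact results concern autonomous flows in continuous time. We prove no conjugacy at a fixed positive step size. The changes of coordinates and loss are uniformly small but oscillate rapidly. Their derivatives cannot both be small too, unless $g$ is already close to $G^{-1}y$. The construction preserves neither convexity of the loss nor locality of the parameters. Which degenerate equilibria admit a smooth conjugacy remains open, although for isolated equilibria and $G=I$, Theorem 1 reduces this to a local question.

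## Appendix

**Conventions.** We work on an open set $\Omega\subseteq\mathbb R^D$. Two maps are *close* if their difference is smaller than a prescribed positive continuous function. They are *finely close* if their difference satisfies prescribed $C^{r_i}$ bounds on a prescribed locally finite family of compact sets $K_i$.

A finite composition of maps sufficiently close to the identity is close to the identity. Likewise, if $F'$ is sufficiently close to a fixed continuous $F$ and $\Phi$ to the identity, then $F'\circ\Phi$ is close to $F$. Neither fact needs bounds on derivatives.

A local diffeomorphism that moves each $\theta$ by less than $\frac12\min(1,\operatorname{dist}(\theta,\partial\Omega))$ is a diffeomorphism of $\Omega$. Indeed, it is proper and properly homotopic to the identity, so on each component it is a covering of degree one.

## A Absorbing One Term of the Defect

**Lemma 1.** *Let $G$ be a metric and $X$ a smooth vector field. Let $b$ be smooth with compact support $K$. Let $\varphi$ be smooth near $K$, and suppose $n=\nabla\varphi$ satisfies $n^\top X>0$ on $K$. Fix $r\ge1$. For small $\delta>0$ there are a smooth diffeomorphism $\Phi_\delta$, function $f_\delta$ and vector field $X_\delta$, equal to $\mathrm{id}$, $0$ and $X$ outside $K$, such that*
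$$(\Phi_\delta^*G)X_\delta=GX+b^2\nabla\varphi+\nabla f_\delta .\tag{5}$$
*As $\delta\to0$, we have $\Phi_\delta\to\mathrm{id}$ and $f_\delta\to0$ uniformly, and $X_\delta\to X$ in $C^r$. Moreover,*
$$\Phi_\delta^*G\succeq G/9,\qquad \|X_\delta\|_{\Phi_\delta^*G}\le4\|X\|_G+4b^2\|n\|_{G^{-1}} .\tag{6}$$

*Proof.* Write $\langle\cdot\rangle$ for the mean over $s\in\mathbb R/2\pi\mathbb Z$. For $\tau\in\mathbb R$, put $z=\sqrt2\,\tau/\sqrt{1+2\tau^2}$ and
$$\rho(\tau,s)=\frac12+\frac12\,\frac{1-z^2}{1-2z\cos s+z^2}=1+\sum_{k\ge1}z^k\cos ks .$$
This function is smooth, equals $1$ at $\tau=0$, and satisfies
$$\langle\rho\rangle=1,\qquad\langle\rho^2\rangle=1+\tau^2,\qquad\rho\ge\tfrac12,\qquad|\rho-1|\le2+4\tau^2 .$$

Abbreviate $|n|=\|n\|_{G^{-1}}$, and put $\nu=G^{-1}n/|n|^2$ and $\tau=b|n|/\sqrt{n^\top X}$. We first solve (5) to order $\delta^r$ with
$$\Phi_\delta=\theta+\sum_{k=1}^{r+1}\delta^ku_k(\theta,\varphi/\delta),\qquad f_\delta=\sum_{k=1}^{r+1}\delta^kf_k(\theta,\varphi/\delta),\qquad \bar X=X+\sum_{k=1}^r\delta^kX_k(\theta).$$
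Here $u_k$ and $f_k$ are periodic with mean zero in their second argument $s$. The fields $X_k$ do not depend on $s$.

*Order zero.* Take $\partial_su_1=(\rho-1)\nu$. Then $D\Phi_\delta=P+O(\delta)$, where $P=I+(\rho-1)\nu n^\top$, and
$$\Phi_\delta^*G=\widehat G+O(\delta),\qquad \widehat G=P^\top GP=G+\frac{\rho^2-1}{|n|^2}\,nn^\top .\tag{7}$$
Equation (5) holds at order zero if $\partial_sf_1=(\rho^2-1)\,n^\top X/|n|^2-b^2$. The right side has mean zero by the choice of $\tau$, so $f_1$ exists.

*Order $k\ge1$.* Write $u'=\partial_su_{k+1}$ and $f'=\partial_sf_{k+1}$, and require $n^\top u'=0$. Then $P^\top Gu'=Gu'$, and the equation at order $\delta^k$ is
$$\widehat GX_k+(n^\top X)\,Gu'+(X^\top Gu'-f')\,n=R_k ,$$
where $R_k(\theta,s)$ is determined by the earlier terms. The map
$$(u',f')\mapsto(n^\top X)\,Gu'+(X^\top Gu'-f')\,n$$
is an isomorphism from $n^\perp\times\mathbb R$ onto $\mathbb R^D$, and it does not depend on $s$. Choose $X_k=\langle\widehat G\rangle^{-1}\langle R_k\rangle$. The solution $(u',f')$ then has mean zero, and so has periodic primitives. By induction, every term constructed vanishes outside $K$.

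*Conclusion.* Since $\det P=\rho\ge\frac12$, the map $\Phi_\delta$ is a diffeomorphism for small $\delta$. Define $X_\delta$ by (5). Then $X_\delta-\bar X=\delta^{r+1}R(\theta,\varphi/\delta,\delta)$, with $R$ periodic in $s$ and smooth up to $\delta=0$. Hence $\|X_\delta-X\|_{C^r}=O(\delta)$.

Finally, $\widehat G\succeq G/4$, and
$$\|PX\|_G\le\|X\|_G+(2+4\tau^2)\,n^\top X/|n|\le3\|X\|_G+4b^2|n| .$$
Since $X\ne0$ on $K$, these give (6) for small $\delta$. ∎

## B Removing Small Errors Exactly

**Free Pairs.** Given a metric $G$ and a function $h$, let $Y=G^{-1}\nabla h$, and let $\partial_Y$ denote differentiation along $Y$. The iterated Lie derivatives of $G^{-1}$ are the symmetric matrix fields
$$A_0=G^{-1},\qquad A_{k+1}=\partial_YA_k-DY\,A_k-A_k\,DY^\top .$$
For every function $v$ they satisfy the Leibniz rule
$$[Y,A_k\nabla v]=A_{k+1}\nabla v+A_k\nabla\partial_Yv .\tag{8}$$

Put $N=D(D+3)$, and let $\mathrm{Sym}_D$ be the space of symmetric matrices. Call $(G,h)$ *free* at a point if the pairs $(A_k,\operatorname{div}A_k)$, $0\le k\le N$, span $\mathrm{Sym}_D\times\mathbb R^D$ there.

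Freeness is an open condition on finitely many derivatives. It is unchanged when $G$ or $h$ is multiplied by a positive constant. It is also independent of coordinates, because the divergence of a tensor transforms as a vector at any point where the tensor vanishes.

**Lemma 2.** *Let $F$ be smooth with $\nabla F(q)\ne0$. There is a smooth function $a$, with $a(q)$ arbitrarily near any given number, such that $(G,(F-F(q))\,a)$ is free at $q$.*

*Proof.* Failure of freeness is the vanishing of certain minors, which are polynomials in a finite jet of $a$. So it suffices to find one free example, and free jets are then dense.

Choose coordinates $x$ centered at $q$ in which $G(0)=I$ and $F-F(q)$ is a constant multiple of $x_D$. The metrics $G(rx)$ converge smoothly to $I$ as $r\to0$. By openness and scaling, it suffices to find $h$ vanishing on $\{x_D=0\}$ such that $(I,h)$ is free at $0$.

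Take $h=x_D+sw$. For $k\ge1$,
$$A_k=-2s\,\nabla^2\partial_D^{k-1}w+O(s^2).$$

Let $v(\kappa)=(\kappa\kappa^\top,\|\kappa\|^2\kappa)\in\mathrm{Sym}_D\times\mathbb R^D$. Its $N/2$ coordinates are linearly independent polynomials in $\kappa$. We can therefore choose $\kappa_1,\dots,\kappa_{N/2}$ so that the $v(\kappa_m)$ form a basis, and so that the last coordinates $t_m$ of the $\kappa_m$ have distinct nonzero absolute values.

Let $\bar\kappa_m$ be $\kappa_m$ with its last coordinate negated, and put
$$w=\sum_m\big(e^{\kappa_m^\top x}-e^{\bar\kappa_m^\top x}\big).$$
This vanishes on $\{x_D=0\}$. At the origin, as $s\to0$,
$$\frac{(A_k,\operatorname{div}A_k)}{-2s}\ \longrightarrow\ \sum_m\Big(t_m^{k-1}v(\kappa_m)-(-t_m)^{k-1}v(\bar\kappa_m)\Big),\qquad1\le k\le N .$$
The Vandermonde matrix with nodes $\pm t_m$ is invertible, so the span of these limits contains every $v(\kappa_m)$. Thus $(I,h)$ is free for small $s\ne0$. ∎

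**Exact Local Correction.** We use the Nash–Moser theorem in the following form [19, Theorem III.1.1.3]. Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fréchet space to another such space. If its derivative has a smooth tame family of right inverses, then $\mathcal P$ maps every neighborhood of a point onto a neighborhood of its image.

We also use two standard facts [19, §§II.1.3, II.2.2]. The smooth functions supported in a compact smooth domain form a tame space. Smooth nonlinear differential operators are smooth tame maps.

**Lemma 3.** *Let $(G,F)$ be free on a compact smooth domain $B\subset\Omega$. For every sufficiently $C^\infty$-small vector field $W$ supported in $B$, there are a diffeomorphism $\chi$ and a smooth function $f$, equal to $\mathrm{id}$ and $0$ outside $B$, with*
$$(\chi^*G)^{-1}\nabla(F+f)=G^{-1}\nabla F+W .$$
*By taking $W$ small, $(\chi,f)$ can be made arbitrarily $C^\infty$-close to $(\mathrm{id},0)$.*

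*Proof.* For small $(u,f)$ supported in $B$, put $\chi=\mathrm{id}+u$, $h=F+f$ and $Y=(\chi^*G)^{-1}\nabla h$. Define $\mathcal P(u,f)=Y-G^{-1}\nabla F$. The pair $(\chi^*G,h)$ is still free on $B$. Let $A_k$ be its matrices.

The variation $\dot u=D\chi\,\xi$, $\dot f=\xi^\top\nabla h+e$ pulls this pair back along the vector field $\xi$ and adds $e$ to $h$. Hence
$$D\mathcal P(u,f)(\dot u,\dot f)=[\xi,Y]+A_0\nabla e .$$

Let $V$ be a vector field supported in $B$. At each point, let $(v_0,\dots,v_N)$ be the least-norm solution of
$$\sum_kv_kA_k=0,\qquad\sum_kv_k\operatorname{div}A_k=-V .$$
Taking the divergence of the first equation gives $\sum_kA_k\nabla v_k=V$. Telescoping (8) gives
$$A_k\nabla v=A_0\nabla(-\partial_Y)^kv+\Big[Y,\ \sum_{i<k}A_{k-1-i}\nabla(-\partial_Y)^iv\Big].$$
Therefore $[\xi,Y]+A_0\nabla e=V$ for
$$e=\sum_k(-\partial_Y)^kv_k,\qquad\xi=-\sum_k\sum_{i<k}A_{k-1-i}\nabla(-\partial_Y)^iv_k .$$

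This right inverse is a linear differential operator in $V$, and its coefficients are smooth functions of finitely many derivatives of $(u,f)$. It preserves supports and is smooth tame. The Nash–Moser theorem now applies at $(0,0)$. ∎

**Moving Errors Along Trajectories.** Let $g^t$ denote the flow of $g$. A *tube* over a closed $(D-1)$-disc $\Delta$ is the image of an embedding $(x,t)\mapsto g^t(x)$, where $x\in\Delta$, $t\in[t_-,t_+]$ and $t_-<0<t_+$.

**Lemma 4.** *Let $T_i$ be a locally finite family of tubes over discs $\Delta_i$, whose interiors cover a closed set $Z\subseteq\Omega$. Let $B_i$ be compact neighborhoods of the $\Delta_i$. If $Y$ is sufficiently finely close to $g$ and equals $g$ outside $Z$, there is a diffeomorphism $\Xi$ of $\Omega$ such that*
$$\Xi_*g=Y\quad\text{outside }\textstyle\bigcup_iB_i .$$
*It is the identity near each zero of $g$. It can be made arbitrarily finely close to the identity by taking $Y$ finely close to $g$.*

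*Proof.* Let $V=Y-g$ and $Y_s=g+sV$ for $0\le s\le1$. A fixed partition of unity gives $V=\sum V_i$, with $V_i$ supported in a fixed compact subset of the interior of $T_i$.

For $V$ small, the tube of $Y_s$ over $\Delta_i$ with the same time interval still contains that compact set in its interior. In the coordinates $(x,t)$ of this tube, $Y_s=\partial_t$. Fix a smooth function $\sigma_i(t)$ that rises from $0$ to $1$ in a very short interval around $t=0$. Set
$$\xi_{s,i}(x,t)=\int_{t_-}^tV_i(x,t')\,dt'-\sigma_i(t)\int_{t_-}^{t_+}V_i(x,t')\,dt' .$$
This field vanishes near the boundary of the tube, so it extends by zero. It satisfies $[Y_s,\xi_{s,i}]=V_i-W_{s,i}$, where $W_{s,i}=\sigma_i'\int_{t_-}^{t_+}V_i$ is supported in a fixed compact subset of the interior of $B_i$.

Each $\xi_{s,i}$ is supported in a fixed compact neighborhood of $T_i$. It tends to zero in $C^\infty$, uniformly in $s$, when $V$ does so on that neighborhood. These neighborhoods can be chosen locally finite and free of zeros of $g$. Thus $\xi_s=\sum_i\xi_{s,i}$ is finely small when $V$ is. Its flow $\Xi_s$ then exists for $0\le s\le1$ and is finely close to the identity. We have
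$$\frac{d}{ds}\,\Xi_s^*Y_s=\Xi_s^*\big(V+[\xi_s,Y_s]\big)=\Xi_s^*\sum_iW_{s,i}.$$
Integrate in $s$ and push forward by $\Xi=\Xi_1$. Since all the $\Xi_s$ are close to the identity, $Y-\Xi_*g$ is supported in $\bigcup_iB_i$. ∎

## C Preparing the Metric and the Loss

Assume the hypotheses of Theorem 1, with $S$ possibly empty. Put $\Omega=U\cup S$ and $F=-\mathcal L$. Let $\gamma=\|y\|_{G^{-1}}$, always computed from the original data.

We will repeatedly replace $G$ by a pullback and $F$ by a close function, keeping $g$ fixed. The *defect* of the current pair is
$$\beta=\nabla F-Gg .$$
Initially $g^\top\beta>0$ on $U$.

Choose small closed geodesic balls $O_p$ around the points $p\in S$. We take them so that the balls of twice the radius are disjoint, locally finite in $\Theta$, and contain no other equilibrium.

**Lemma 5.** *For $p\in S$, there is a diffeomorphism supported in $O_p$ and fixing $p$, after pullback by which $Gg$ is a gradient near $p$ and $g^\top\beta>0$ still holds on $U$.*

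*Proof.* Use normal coordinates $x$ at $p$, so that $G(0)=I$.

*Local conjugacies.* We claim there is a matrix $A$ with $\det A>0$ such that, for every $\mu>0$, some germ $\chi$ with $\chi(0)=0$ and $D\chi(0)=\mu A$ conjugates $g$ to a $G$-gradient field. If $G=I$ and one local conjugacy is given, compose it with a dilation and, if necessary, a reflection.

If $p$ is regular, choose $A$ with $A\,Dg(0)A^{-1}=\Lambda=\operatorname{diag}(\lambda_i)$. Start from $\chi=\mu Ax$ and $h=\frac12x^\top\Lambda x$, and correct $\chi_*g-G^{-1}\nabla h$ degree by degree. In degree $k\ge2$, changing $\chi$ and $h$ lets us add any field $[\Lambda x,\xi]+\nabla Q$, with $\xi$ and $Q$ homogeneous of degrees $k$ and $k+1$.

The operator $[\Lambda x,\cdot\,]$ multiplies $x^\alpha e_i$ by $\alpha^\top\lambda-\lambda_i$. Its range therefore contains every monomial field for which this number is nonzero. If $\alpha^\top\lambda=\lambda_i$, use
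$$\nabla(x^\alpha x_i)=(\alpha_i+1)x^\alpha e_i+\sum_{j\ne i}\alpha_jx^{\alpha+e_i-e_j}e_j .$$
The $j$-th term in the sum has multiplier $2(\lambda_i-\lambda_j)\ne0$, so it lies in that range. Thus every error can be removed.

Borel's theorem gives smooth $\chi$ and $h$ such that $\chi_*g$ and $G^{-1}\nabla h$ have the same Taylor series. The Sternberg–Chen theorem [20] states that two smooth vector fields with the same Taylor series at a hyperbolic zero are locally conjugate by a smooth diffeomorphism tangent to the identity. This proves the claim.

*Extension.* Fix a compactly supported diffeomorphism $\mathcal A$ of the unit ball that equals $A$ near $0$. It exists because $GL^+(D)$ is connected. Let $C$ be its Lipschitz constant, take $\mu=1/(4C)$, and let $\chi$ be the corresponding germ.

Let $r_0$ be the radius of $O_p$. Choose a radial diffeomorphism $\kappa(x)=f(\|x\|)\,x/\|x\|$ with the following properties:

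- $f(r)=\mu r$ near $0$, $f(r)=r$ near $r_0$, and $f(r)\le r$ throughout;
- $f'\le1$ on $[0,r_0/2]$ and $f'\le1+\delta$ on $[r_0/2,r_0]$.

Small geodesic spheres are orthogonal to radii, and their induced metrics increase with the radius. So $\kappa$ increases no lengths on the inner ball, and increases them by at most the factor $1+\delta$ on the outer annulus. That annulus is compact in $U$, so $g^\top\beta>0$ survives for small $\delta$.

Let $\omega$ be a bump function on the unit ball, equal to $1$ near $0$. For small $r$ put
$$\mathcal A_r(x)=r\mathcal A(x/r),\qquad\chi_r(x)=x+\omega(x/r)\big((\mu A)^{-1}\chi(x)-x\big).$$
Both are supported where $\kappa(x)=\mu x$, and $\chi_r\to\mathrm{id}$ in $C^1$ as $r\to0$. For small $r$, the diffeomorphism $\kappa\circ\mathcal A_r\circ\chi_r$ decreases $G$-lengths on the ball of radius $r$. It equals $\kappa$ outside that ball and $\chi$ near $0$. ∎

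**Lemma 6.** *Suppose $\beta=\nabla k$ on an open set $W$, and $k=0$ on a compact set $C$ with $E\cap W\subseteq C\subset W$. Suppose $g^\top\beta>0$ on $W\setminus E$. After an arbitrarily small uniform change of $F$, compactly supported in $W$, the defect on $W$ takes the form*
$$b_+^2\nabla\varphi_++b_-^2\nabla\varphi_- .$$
*Here $b_\pm$ are smooth and vanish near $C$, $g^\top\nabla\varphi_\pm>0$ on $\operatorname{supp}b_\pm$, and $\sum_\pm b_\pm^2\|\nabla\varphi_\pm\|_{G^{-1}}\le2\|\nabla k\|_{G^{-1}}$.*

*Proof.* Choose a nondecreasing function $\sigma$ with a smooth square root, vanishing on $(-\infty,-1]$, and satisfying $\sigma(s)+\sigma(-s)=1$. Its primitive $m(s)=\int_{-\infty}^s\sigma$ satisfies $m(s)-m(-s)=s$.

Let $0\le\eta\le1$ be smooth, compactly supported in $W$, and equal to $1$ near $C$. Put
$$\varphi_\pm=k\mp2\delta\eta,\qquad\tilde k=\delta\,m(\varphi_+/\delta)-\delta\,m(-\varphi_-/\delta).$$
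Then $\tilde k=k$ where $\eta=0$, and $|\tilde k-k|\le4\delta$. Add $\tilde k-k$ to $F$.

The new defect $\nabla\tilde k$ has the stated form, with $b_\pm^2=\sigma(\pm\varphi_\pm/\delta)$. These coefficients vanish near $C$ and sum to at most $1$. Outside $\operatorname{supp}\nabla\eta$ we have $\nabla\varphi_\pm=\nabla k$. On that compact subset of $U$, the required inequalities hold for small $\delta$. ∎

**Proposition 3.** *After pulling $G$ back by a diffeomorphism of $\Omega$ that fixes $S$ and is close to the identity, and replacing $F$ by a close function, the following hold.*

*(i) $\beta=\sum_jb_j^2\nabla\varphi_j$, with $g^\top\nabla\varphi_j>0$ on $K_j=\operatorname{supp}b_j$. The sets $K_j$ are compact and locally finite in $\Omega$, and each point lies in at most $m_D=D(D+1)+2$ of them.*

*(ii) The interiors of a locally finite family of tubes cover $\bigcup_jK_j$. Their discs have disjoint, locally finite, compact smooth neighborhoods $B_i\subset U$, which meet no $K_j$ and on which $(G,F)$ is free.*

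*(iii) Outside the balls $O_p$, we have $\|g\|_G+\sum_jb_j^2\|\nabla\varphi_j\|_{G^{-1}}\le10\gamma$.*

*Proof. Step 1: equilibria.* At each $p\in S$ apply Lemma 5. Then apply Lemma 6 with $C=\{p\}$ and $W\subset O_p$. The coefficients $b_\pm$ vanish on an open neighborhood of $p$ contained in $\{\eta=1\}$. Let $Z$ be the complement in $\Omega$ of these neighborhoods.

*Step 2: choosing the discs.* Every point of $Z$ lies on an orbit that passes outside the balls $O_p$. Indeed, a nonconstant complete orbit contained in $O_p$ would tend to $p$ in both time directions, contradicting the strict decrease of $\mathcal L$.

Let $q\in U$ lie outside the balls. Near $q$ the data are still the original ones. By (4) we have $\|g\|_G<\gamma$, so
$$a_0:=y^\top g/\gamma^2\in(0,1).$$
By Lemma 2 and openness, there are a neighborhood $V_q$ disjoint from the balls and a function $a$ such that, on $V_q$,
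$$|a/a_0-1|<\tfrac14,\qquad a^2<a_0,\qquad(G,(F-c)a)\text{ is free for all $c$ near }F(q).\tag{9}$$

Cover $Z$ by the interiors of tubes over discs $\Delta_i\subset V_{q_i}\cap\{F=c_i\}$, where $c_i=F(q_i)$. Use finitely many tubes inside the doubled ball for each compact set $Z\cap O_p$, and small tubes elsewhere. The family can then be taken locally finite.

Shrink this cover to a cover by compact sets. Move each disc to a nearby level, so little that its tube still contains the corresponding compact set in its interior. In this way we make the $c_i$ distinct. Slightly larger discs $\Delta_i^+$ then have disjoint, locally finite neighborhoods inside the $V_{q_i}$.

*Step 3: installing a free pair.* Fix $i$ and let $h=(F-c_i)a$. Near $\Delta_i^+$, define $\Gamma$ by sending $g^t(x)$, for $x\in\Delta_i^+$, to the time-$t$ image of $x$ under the flow of $G^{-1}\nabla h$. Then
$$(\Gamma^*G)\,g=\nabla(h\circ\Gamma).$$
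On the disc, $\Gamma=\mathrm{id}$ and $D\Gamma=I+vy^\top/y^\top g$, where $v=aG^{-1}y-g$.

Put $\Gamma_\delta=\mathrm{id}+\omega\,(\Gamma-\mathrm{id})$, with $\omega=\omega_1(x)\omega_2(t)\in[0,1]$. Here $\omega_1$ equals $1$ near $\Delta_i$ and is supported in the interior of $\Delta_i^+$. The logarithmic cutoff $\omega_2$ equals $1$ near $0$, is supported in $|t|<\delta$, and satisfies $|t\omega_2'|\le\delta$. Since $\Gamma-\mathrm{id}=O(t)$,
$$D\Gamma_\delta=P+O(\delta),\qquad P=I+\omega\,vy^\top/y^\top g .$$
By (9),
$$\det P=1+\omega(a/a_0-1)>\tfrac34,\qquad P^\top y=(\det P)\,y .$$
Since $Pg$ is a convex combination of $g$ and $aG^{-1}y$, we also have
$$\|Pg\|_G^2\le\max\big(\|g\|_G^2,\ a^2\gamma^2\big)<y^\top g .$$

For small $\delta$, therefore, $\Gamma_\delta$ is a diffeomorphism close to the identity. Pull $G$ back by it, for every $i$. Outside the balls $O_p$ we now have
$$g^\top\beta>0,\qquad\|g\|_G\le\|y\|_{G^{-1}}\le2\gamma,\qquad\|\beta\|_{G^{-1}}\le4\gamma .\tag{10}$$

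Near $\Delta_i$ we have $\beta=\nabla k$, where $k=F-c_i-h\circ\Gamma$ vanishes on $\Delta_i$. Apply Lemma 6 with $C=\Delta_i$. Afterwards $F=h\circ\Gamma+c_i$ near $\Delta_i$. By coordinate invariance, $(G,F)$ is free there.

*Step 4: splitting the defect.* The sets $W$ used in Lemma 6 are disjoint and locally finite. Choose smooth functions with $\zeta_0^2+\sum_W\zeta_W^2=1$, where $\zeta_W$ is compactly supported in $W$ and equals $1$ near the corresponding $\operatorname{supp}\eta$. Each $\zeta_W^2\beta$ is a sum of two terms of the form required in (i).

On $\operatorname{supp}\zeta_0$, Lemma 6 has not changed the defect, and $g^\top\beta>0$. At a point of this set, choose a basis $n_1,\dots,n_D$ of vectors very near $\beta$, with $\beta$ in the interior of their positive cone. Nearby, $\beta=\sum_la_ln_l$, with
$$a_l>0,\qquad g^\top n_l>0,\qquad\sum_la_l\|n_l\|_{G^{-1}}\le2\|\beta\|_{G^{-1}} .$$
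Each $n_l$ is the gradient of a linear function.

Patch these decompositions with a locally finite partition of unity by squares of compactly supported functions, and multiply by $\zeta_0^2$. Since $\Omega$ has covering dimension $D$, the partition can have multiplicity at most $D+1$. This proves (i), and (10) gives (iii).

All the $K_j$ lie in $Z$, and each disc has a neighborhood that meets none of them. Small enough $B_i$ therefore give (ii). ∎

## D Proof of Theorem 1

Let $(G,F)$ be the pair given by Proposition 3. On each $B_i$ we have $g=G^{-1}\nabla F$.

**Fixing the Tolerances.** For each $B_i$, Lemma 3 gives a neighborhood $\mathcal N_i$ of zero, consisting of errors that can be realized by corrections as small as we wish.

Lemma 4, with $Z=\bigcup_jK_j$, then gives a fine neighborhood $\mathcal U$ of $g$ with the following property. For any $Y\in\mathcal U$ equal to $g$ outside $Z$, the map $\Xi$ is as close to the identity as we wish, and $(\Xi_*g-Y)|_{B_i}\in\mathcal N_i$ for all $i$. Shrink $\mathcal U$ so that every $X\in\mathcal U$ satisfies $X^\top\nabla\varphi_j>0$ on $K_j$ for all $j$.

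These choices are made before Lemma 1 is used, so they do not depend on its oscillations.

**Absorbing the Defect.** Start from $G_0=G$ and $X_0=g$. Apply Lemma 1 to $(G_{j-1},X_{j-1},b_j,\varphi_j)$ to obtain $G_j=\Phi_j^*G_{j-1}$, $X_j$ and $f_j$ with
$$G_jX_j=G_{j-1}X_{j-1}+b_j^2\nabla\varphi_j+\nabla f_j .$$
Only finitely many of the bounds defining $\mathcal U$ involve $K_j$. So we may choose $r$ and $\delta$ at step $j$ so that $X_j-X_{j-1}$ uses at most the fraction $2^{-j-1}$ of each bound. We treat $f_j$ and the change in $\Phi_1\circ\dots\circ\Phi_j$ in the same way, in the uniform norm.

By local finiteness, all these sequences are eventually constant on compact sets. The compositions converge to a local diffeomorphism $\Phi'$ close to the identity, which is therefore a diffeomorphism. Put $G'=\Phi'^*G$, $F'=F+\sum_jf_j$ and $Y=\lim X_j\in\mathcal U$. Then
$$G'Y=Gg+\beta+\sum_j\nabla f_j=\nabla F' .$$
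Outside $Z$, and in particular on each $B_i$, we have $(G',F',Y)=(G,F,g)$.

At most $m_D$ steps affect any point. By (6), each step multiplies the dual norms $\|\cdot\|_{G_j^{-1}}$ by at most $3$. The second bound in (6) and Proposition 3(iii) then give
$$\|Y\|_{G'}\le10\cdot12^{m_D}\,\gamma\quad\text{outside the balls }O_p .\tag{11}$$

**Removing the Error.** Let $\Xi$ be given by Lemma 4. Apply Lemma 3 on each $B_i$ with $W=(\Xi_*g-Y)|_{B_i}$. Combine the results into one diffeomorphism $\chi$ and one function $f$. Both inside and outside the $B_i$,
$$(\chi^*G')\,\Xi_*g=\nabla(F'+f).$$

Pull this identity back by $\Xi$. Let $\Phi$ be the diffeomorphism of Proposition 3 composed with $\Phi'\circ\chi\circ\Xi$, and let $\widehat F=(F'+f)\circ\Xi$. With $G$ again denoting the original metric,
$$(\Phi^*G)\,g=\nabla\widehat F\quad\text{on }\Omega .\tag{12}$$
Here $\Phi$ fixes $S$ and is as close to the identity as we wish, and $\widehat F$ is as close to $-\mathcal L$ as we wish.

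Small corrections on the $B_i$ at most double the bound (11). If $\Xi$ is close enough to the identity, then it maps points outside the doubled balls to points outside the $O_p$, and $\gamma\circ\Xi\le2\gamma$ at such points. Hence there is a constant $C_D$ with
$$\|g\|_{\Phi^*G}\le C_D\,\gamma\quad\text{outside the doubled balls.}\tag{13}$$

**Extending Across the Remaining Equilibria.** Put $\ell=-\widehat F\circ\Phi^{-1}$ on $\Omega$. On the closed set $E_0=E\setminus S$, put $\Phi=\mathrm{id}$ and $\ell=\mathcal L$. Let $d(\theta)=\min(1,\operatorname{dist}(\theta,E_0))$. Choose the tolerances so that (a) holds and, on $\Omega$,
$$\|\Phi-\mathrm{id}\|<d/2,\qquad|\widehat F+\mathcal L|<d^2 .$$

The first bound makes $\Phi$ a homeomorphism of $\Theta$. For $p\in E_0$, the two bounds and $\nabla\mathcal L(p)=0$ give $\ell(w)-\ell(p)=O(\|w-p\|^2)$. Hence $\nabla\ell(p)=0$.

By (12) and (13), for $\theta\in\Omega$ near $p$,
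$$\|\nabla\ell(\Phi(\theta))\|_{G^{-1}}=\|g(\theta)\|_{\Phi^*G}\le C_D\,\gamma(\theta).$$
The right side tends to zero as $\theta\to p$, so $\ell$ is $C^1$.

On $U$, equation (12) identifies the solutions of (1) and (2). Points of $E$ are equilibria of both. A nonconstant solution of (1) cannot reach $E$ in finite forward or backward time. Since $\Phi$ is a homeomorphism fixing $E$, the same holds for solutions of (2) that meet $U$. Thus $\Phi$ is a conjugacy on all of $\Theta$. ∎

## E Proof of Theorem 3

Every positive definite matrix lies in the interior of the cone spanned by some basis of $\mathrm{Sym}_D$ consisting of matrices $nn^\top$. To see this, take the sum of one such basis and apply a congruence. A partition of unity by squares therefore gives Nash's decomposition [13],
$$M-G=\sum_jb_j^2\,n_jn_j^\top .$$
The $n_j$ are constant nonzero vectors. The supports of the $b_j$ are compact and locally finite, with multiplicity at most some $m$ depending only on $D$.

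Set $G_0=G$ and $G_j=\Phi_j^*G_{j-1}$. Here $\Phi_j=\mathrm{id}+\delta_ju_1(\theta,n_j^\top\theta/\delta_j)$ is the order-zero construction in Lemma 1, now with $|n_j|=\|n_j\|_{G_{j-1}^{-1}}$ and $\tau=b_j|n_j|$.

Since $\langle\rho^2\rangle=1+\tau^2$, there is a periodic function $q_j$ of mean zero with $\partial_sq_j=(\rho^2-1)/|n_j|^2-b_j^2$. Define
$$v_j(\theta)=\delta_j\,q_j(\theta,n_j^\top\theta/\delta_j)\,M^{-1}n_j .$$
Then $M\,Dv_j=(\partial_sq_j)\,n_jn_j^\top+O(\delta_j)$. By (7),
$$G_j-G_{j-1}=b_j^2\,n_jn_j^\top+M\,Dv_j+O(\delta_j),$$
with the error supported in $\operatorname{supp}b_j$.

Choose the $\delta_j$ successively small. Put $\Phi=\lim\Phi_1\circ\dots\circ\Phi_j$ and $\Psi=\mathrm{id}+\sum_jv_j$. Both are close to the identity, and $\Phi$ is a diffeomorphism. Summing over $j$ gives
$$\Phi^*G=M\,D\Psi+\mathcal E,\qquad\Phi^*G\succeq9^{-m}G,$$
with $\mathcal E$ as close to zero as we wish. Transposing the first identity gives
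$$(\Phi^*G)^{-1}D\Psi^\top=M^{-1}+H,\qquad H=-(\Phi^*G)^{-1}\mathcal E^\top M^{-1}.$$

The lower bound on $\Phi^*G$ does not depend on the $\delta_j$, so $H$ is as small as we wish. In particular $D\Psi$ is invertible, and $\Psi$ is a diffeomorphism.

Finally, $\Phi$ pulls the $G$-gradient flow of $\mathcal L_t\circ R$ back to
$$\dot\theta=-(\Phi^*G)^{-1}D\Psi^\top\,\nabla\mathcal L_t(\Psi(\theta)),$$
which is the stated equation. ∎
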